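\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\outd}{out}
\DeclareMathOperator{\ind}{in}
\DeclareMathOperator{\mut}{mut}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Essential Markov moves for the $p_1$ model]{Essential Markov Moves for the $p_1$ Model\\ by Counting Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p_1$ model describes a random directed network through the tendencies of its nodes to send, receive and reciprocate edges. Petrovi\'c, Rinaldo and Fienberg showed that, for zero and for edge-dependent reciprocation, its Markov moves are built from the cycles of a bipartite graph and the quadrics of a complete graph. In this article we give a short, self-contained proof of their theorem. We first rewrite the sufficient statistics as three degree sequences, which separates the directed edges from the bidirected ones. A self-map of a finite set then produces the cycles, and a node of largest degree produces the quadrics. We also give a direct proof of their theorem on the existence and support of the maximum likelihood estimator.
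\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In the $p_1$ model of Holland and Leinhardt \cite{HL}, each pair of nodes of a network, or dyad, independently takes one of four states. Testing the fit of the model conditionally on its sufficient statistics calls for moves between networks that share these statistics. By the work of Diaconis and Sturmfels \cite{DS}, such moves correspond to binomials in a toric ideal.

Petrovi\'c, Rinaldo and Fienberg \cite{PRF} found the structure of these binomials. Their main theorem \cite[Theorem 3.22]{PRF} concerns zero and edge-dependent reciprocation. It builds every move, by operations called lifting and overlapping, from the Graver basis of a matrix $\A_n$ and the quadratic Markov basis of an ideal $Q$. Their argument introduces simplified models, decomposes the ideals of those models, and finds Gr\"obner bases for them. Along the way it imports three results on edge subrings from Ohsugi and Hibi \cite{OH} and Villarreal \cite{Vill}: the Graver basis of a bipartite graph, the quadratic generation of the ideal of a complete graph, and the classification of primitive closed walks. Later, Gross, Petrovi\'c and Stasi \cite{GPS} described the edge-dependent moves as balanced edge sets of a hypergraph, from which they extract the same two graphs.

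Our first goal is to prove the theorem directly from the parametrization. The proof consists of three lemmas of a few lines each. It uses no term orders, decompositions of ideals, hypergraphs or classification of walks, and it quotes no result on edge subrings. Our second goal is a similarly direct proof of the theorem on maximum likelihood estimation in the first version of \cite{PRF}, which later appeared in \cite{RPF10}.

The contribution is the short route, and the facts about graphs met on it are known. The two graphs are those of \cite{PRF}, and the word ``balanced'' is borrowed from \cite{GPS}. Lemma \ref{lm:cycles} is the standard decomposition into alternating cycles (see \cite{OH,Vill}). The connectivity statement of Lemma \ref{lm:switch} goes back to Hakimi \cite{Hak}, and also follows from the Gr\"obner basis of De Loera, Sturmfels and Thomas \cite{DST}. Starting from a node of largest degree is a device familiar from Havel \cite{Hav} and Hakimi \cite{Hak}.

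Section \ref{sec:model} sets up the model and the operations on moves. Section \ref{sec:markov} proves the main theorem, and Section \ref{sec:mle} treats maximum likelihood estimation.

\section{The $p_1$ Model and Its Moves}\label{sec:model}

For distinct nodes $i,j\in\{1,\dots,n\}$ we name the dyadic probabilities
\[
o_{ij}=o_{ji}=p_{ij}(0,0),\qquad x_{ij}=p_{ij}(1,0),\qquad x_{ji}=p_{ij}(0,1),\qquad y_{ij}=y_{ji}=p_{ij}(1,1).
\]
Thus $o_{ij}$ is an empty dyad, $x_{ij}$ is an \emph{arc} from $i$ to $j$, and $y_{ij}$ is a \emph{bidirected edge}. The toric ideal $I_A$ of the model is the kernel of the homomorphism of polynomial rings
\begin{equation}\label{eq:phi}
\varphi(o_{ij})=\lambda_{ij},\qquad
\varphi(x_{ij})=\lambda_{ij}\,\theta\,\alpha_i\beta_j,\qquad
\varphi(y_{ij})=\lambda_{ij}\,\theta^2\alpha_i\beta_j\alpha_j\beta_i\,\rho_{ij},
\end{equation}
where $\lambda_{ij}=\lambda_{ji}$. The exponent vectors in \eqref{eq:phi} are the columns of the design matrix $A$. In this multiplicative notation, the two cases of the main theorem are:
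\begin{enumerate}
\item \emph{zero reciprocation}, where $\rho_{ij}=1$ and we write $A=\Z_n$;
\item \emph{edge-dependent reciprocation}, where $\rho_{ij}=\rho\rho_i\rho_j$ and we write $A=\E_n$.
\end{enumerate}

We treat a binomial $f=f^+-f^-$ as an ordered pair of monomials, possibly equal, and read it as the instruction to replace $f^-$ by $f^+$. A \emph{Markov move} is a binomial in $I_A$, that is, one with $\varphi(f^+)=\varphi(f^-)$. This covers every element of a Markov basis, of a reduced Gr\"obner basis and of the Graver basis of $I_A$. A \emph{network} is a monomial with exactly one variable from each dyad, and its \emph{fiber} is the set of networks with the same image under $\varphi$.

\subsection{Liftings and overlaps}

For a monomial $m$, let $\overline m$ be the result of substituting $o_{ij}\mapsto 1$ and, for zero reciprocation only, $y_{ij}\mapsto x_{ij}x_{ji}$. We call monomials of the form $\overline m$ \emph{edge monomials}. A binomial is \emph{multi-homogeneous} if, for each dyad, its two terms have the same total degree in the four variables of that dyad.

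\begin{defn}
The \emph{overlap} of binomials $g$ and $h$ is $g\boxtimes h=g^+h^+-g^-h^-$, and the empty overlap is $1-1$. If $g^+$ and $g^-$ are edge monomials, a \emph{lifting} of $g$ is a multi-homogeneous binomial $f$ with $\overline{f^+}=g^+$ and $\overline{f^-}=g^-$.
\end{defn}

These are the operations by which \cite{PRF} makes its theorem precise. To lift is to pad the two terms with empty dyads, after possibly merging opposite arcs into bidirected edges when reciprocation is zero. (In \cite{PRF} the merging is counted as part of the overlap.) A lifting always exists: for each variable on a dyad $\{i,j\}$ in one term, counted with multiplicity, multiply the other term by $o_{ij}$.

\subsection{The basic moves}

Let $G_n$ be the bipartite graph with vertices $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$, and with an edge $x_{ij}$ joining $\alpha_i$ to $\beta_j$ whenever $i\ne j$. The ideal $I_{\A_n}$ of the \emph{common submatrix} is the kernel of $x_{ij}\mapsto\alpha_i\beta_j$. Its \emph{Graver basis} consists of its \emph{primitive} binomials: the nonzero binomials $g\in I_{\A_n}$ such that no other nonzero binomial $h\in I_{\A_n}$ has $h^+\mid g^+$ and $h^-\mid g^-$. A cycle $(\alpha_{i_1},\beta_{j_1},\dots,\alpha_{i_s},\beta_{j_s})$ of $G_n$, with $s\geq2$, has the \emph{cycle binomial}
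\[
x_{i_1j_1}x_{i_2j_2}\cdots x_{i_sj_s}-x_{i_2j_1}x_{i_3j_2}\cdots x_{i_1j_s}\ \in I_{\A_n}.
\]

The ideal $Q$ is generated by the quadrics $y_{ij}y_{kl}-y_{ik}y_{jl}$ with $i,j,k,l$ distinct. A \emph{switch} applies one of these quadrics to a monomial, replacing a factor $y_{ik}y_{jl}$ by $y_{ij}y_{kl}$.

\section{Markov Moves of $p_1$ Models}\label{sec:markov}

Throughout this section, $A$ is $\Z_n$ or $\E_n$.

\subsection{From the toric ideal to three degree sequences}

For a monomial $m$ and a node $i$, let $\outd_i(m)$, $\ind_i(m)$ and $\mut_i(m)$ count the factors of $\overline m$ of the forms $x_{i\bullet}$, $x_{\bullet i}$ and $y_{i\bullet}$, with multiplicity. Call a binomial \emph{balanced} if its two terms agree in all $3n$ of these degrees. In particular, the binomials of $I_{\A_n}$ are the balanced binomials in the variables $x_{ij}$.

\begin{lm}[Moves in terms of degrees]\label{lm:degrees}
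A binomial lies in $I_A$ if and only if it is multi-homogeneous and balanced.
\end{lm}

\begin{proof}
In $\varphi(m)$, the exponent of $\lambda_{ij}$ is the degree of $m$ on the dyad $\{i,j\}$. The exponents of $\alpha_i$, $\beta_i$ and $\rho_i$ are
\[
\outd_i(m)+\mut_i(m),\qquad \ind_i(m)+\mut_i(m),\qquad \mut_i(m),
\]
where $\mut_i(m)=0$ for $\Z_n$. These three exponents determine the three degrees at $i$, and conversely. The exponents of $\theta$ and $\rho$ add no condition, since they equal $\sum_i(\outd_i(m)+\mut_i(m))$ and $\frac12\sum_i\mut_i(m)$.
\end{proof}

On an edge monomial, $\outd_i$ and $\ind_i$ involve only arcs, and $\mut_i$ involves only bidirected edges. The two kinds of edge can therefore be handled separately.

\subsection{A small network}

The following move shows the shape of the general answer, and why overlaps are part of it.

\begin{eg}\label{eg:square}
Let $A=\E_4$ and consider the networks
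\[
N=x_{12}x_{23}x_{34}x_{41}\,y_{13}\,o_{24},\qquad N'=x_{21}x_{32}x_{43}x_{14}\,y_{13}\,o_{24}.
\]
The move $N'-N$ is a lifting of $y_{13}\,(c_1\boxtimes c_2)$, where
\[
c_1=x_{14}x_{32}-x_{12}x_{34},\qquad c_2=x_{21}x_{43}-x_{23}x_{41}
\]
come from two disjoint cycles of $G_4$. By Lemma \ref{lm:degrees}, any network in the fiber of $N$ contains $y_{13}$ and has exactly one arc into and one arc out of each node. No dyad carries two variables, so the arcs form a directed $4$-cycle avoiding the dyad $\{1,3\}$. Hence the fiber is $\{N,N'\}$. No single cycle binomial or quadric connects it, however it is padded with $o$'s or $y$'s.
\end{eg}

\subsection{Arcs and the common submatrix}

\begin{lm}[Cycles]\label{lm:cycles}
Let $u-v$ be a balanced binomial in the variables $x_{ij}$, with $u$ and $v$ coprime. Then $u-v$ is an overlap of cycle binomials. Every cycle binomial is in the Graver basis of $\A_n$.
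\end{lm}

\begin{proof}
The monomials $u$ and $v$ have the same degree, and we may assume it is positive. Their edges cover the same nonempty set $W$ of vertices of $G_n$. Send each $\alpha_i\in W$ to a neighbor along an edge of $u$, and each $\beta_j\in W$ to a neighbor along an edge of $v$. This self-map of the finite set $W$ has a periodic orbit, of even length. The length is not $2$, because $u$ and $v$ share no edge. So the orbit is a cycle of $G_n$, and its binomial $c$ has $c^+\mid u$ and $c^-\mid v$. Apply induction on the degree to $u/c^+-v/c^-$.

For the last claim, each vertex of a cycle meets exactly one edge of $c^+$ and one of $c^-$. So a balanced binomial that divides $c$ term by term, and uses one edge of the cycle, uses both adjacent edges. It therefore uses every edge and equals $c$.
\end{proof}

\subsection{Bidirected edges and the ideal $Q$}

\begin{lm}[Switches]\label{lm:switch}
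Let $u-v$ be a balanced binomial in the variables $y_{ij}$. Then at most $\deg u$ successive switches turn $v$ into $u$.
\end{lm}

\begin{proof}
Assume $\deg u=\deg v>0$. Choose a node $a$ maximizing $\mut_a(u)=\mut_a(v)$, and a factor $y_{ab}$ of $u$. It suffices to make $v$ divisible by $y_{ab}$ with at most one switch, for we can then set this factor aside and use induction on the degree.

Suppose $y_{ab}\nmid v$. Since $\mut_b(v)>0$, there is a factor $y_{bd}$ of $v$, and $d\ne a$. If all edges of $v$ at $a$ ended at $d$, the additional edge $y_{bd}$ would give $\mut_d(v)>\mut_a(v)$. So $v$ has a factor $y_{ac}$ with $c\neq d$, and $c\ne b$ because $y_{ab}\nmid v$. The nodes $a,b,c,d$ are distinct, and we switch $y_{ac}y_{bd}$ to $y_{ab}y_{cd}$.
\end{proof}

\subsection{From degree sequences back to the $p_1$ model}

We can now prove \cite[Theorem 3.22]{PRF}, with its operations written out.

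\begin{theorem}[Essential Markov moves]\label{thm:main}
Let $A=\Z_n$ or $\E_n$. A binomial $f$ is a Markov move if and only if it is a lifting of
\begin{equation}\label{eq:main}
w\,(c_1\boxtimes\cdots\boxtimes c_r\boxtimes q),
\end{equation}
where $w$ is an edge monomial, $r\ge0$, and
\begin{enumerate}
\item each $c_k$ is a cycle binomial of $G_n$, and so lies in the Graver basis of $\A_n$;
\item $q$ is a binomial in the variables $y_{ij}$, and $q^+$ is reached from $q^-$ by successively applying the quadratic generators of $Q$. For $\Z_n$, the factor $q$ is absent.
\end{enumerate}
One can take $w=\gcd(\overline{f^+},\overline{f^-})$ and use at most $\deg q^+$ quadrics.
\end{theorem}

The factor $w$ lists edges that are removed and put back, so it has no effect on the move.

\begin{proof}
Let $f\in I_A$. By Lemma \ref{lm:degrees}, $f$ is a lifting of the balanced binomial $\overline{f^+}-\overline{f^-}$. Take out the greatest common divisor $w$ and sort the remaining variables, so that
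\[
\overline{f^+}-\overline{f^-}=w\,(g\boxtimes q)
\]
with $g$ in the $x_{ij}$ and $q$ in the $y_{ij}$. Each degree involves only one kind of variable, so $g$ and $q$ are both balanced. Apply Lemma \ref{lm:cycles} to $g$ and, for $\E_n$, Lemma \ref{lm:switch} to $q$.

Conversely, cycle binomials are balanced, switches preserve degrees, and degrees add under products. So every lifting of \eqref{eq:main} is balanced and multi-homogeneous, and it lies in $I_A$ by Lemma \ref{lm:degrees}.
\end{proof}

\begin{rmk}[Comparison of the statements]
The proof in \cite{PRF} ends with an overlap of primitive binomials. To obtain this form from \eqref{eq:main}, split $q$ into an overlap of smaller balanced binomials for as long as possible. Lemma \ref{lm:switch} applies to each piece. That paper also permits padding by $p_{ij}(1,1)$ in a lifting, and Theorem \ref{thm:main} reaches every move without this extra operation.
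\end{rmk}

\begin{rmk}[Staying in the sample space]
One may ask whether the basic moves can also be made one at a time, passing only through networks. For $\E_n$ this is false, by Example \ref{eg:square}. For $\Z_n$ it is true, by the usual argument for zero-one tables \cite[Proposition 2.1]{HT}. Indeed, $N\mapsto\overline N$ identifies networks with squarefree monomials in the $x_{ij}$. Apply Theorem \ref{thm:main} to $N'-N$, for two networks in one fiber, with $w=\gcd(\overline N,\overline{N'})$. Each intermediate monomial
\[
w\,c_1^+\cdots c_k^+\,c_{k+1}^-\cdots c_r^-
\]
has the same degrees as $\overline N$ and divides the squarefree monomial $\operatorname{lcm}(\overline N,\overline{N'})$. It therefore represents a network in the same fiber.
\end{rmk}

\section{The Marginal Polytope and the Support of the MLE}\label{sec:mle}

In this section we also allow constant reciprocation, $\rho_{ij}=\rho$. Let $a_k$ be the columns of $A$, and let $D_n\subset\mathbb R^{2n(n-1)}$ be the product of the probability simplices of the dyads. The \emph{marginal polytope} is $P_A=AD_n$, and the \emph{marginal cone} is $C_A=\{Az: z\ge0\}$. A set $\F$ of column indices is \emph{facial} if some vector $c$ has $c^\top a_k=0$ for $k\in\F$ and $c^\top a_k<0$ for $k\notin\F$.

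Let $S_A$ be the set of points of $D_n$ at which $I_A$ vanishes. For a vector $t$ of sufficient statistics, the extended maximum likelihood estimator (MLE) is the point $p\in S_A$ with $Ap=t$, written $\mu^{-1}(t)$ in \cite{PRF}. The MLE exists when this point has full support. The next result is Theorem 4.4 in the first version of \cite{PRF}, and \cite[Theorem 3.4]{RPF10}. There it is derived from the description of the faces of a Minkowski sum and from the proof of a moment map theorem. We need only the following fact on relative interiors: $\ri(AK)=A(\ri K)$ for every convex set $K$ \cite[Theorem 6.6]{Rock}.

\begin{theorem}[Existence and support of the MLE]\label{thm:mle}
A point $t\in P_A$ lies in $\ri(P_A)$ if and only if it lies in $\ri(C_A)$. For every nonempty face $G$ of $P_A$ there is a facial set $\F$ such that $\supp(p)=\F$ whenever $p\in S_A$ and $Ap\in\ri(G)$.
\end{theorem}

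\begin{proof}
The $\lambda_{ij}$-coordinates of $t$ equal $1$, so every $z\ge0$ with $Az=t$ lies in $D_n$. Hence $t\in\ri(P_A)$ and $t\in\ri(C_A)$ both say that $t=Az$ for some strictly positive $z$.

Let $G$ be the set of maximizers on $P_A$ of a linear functional $c$. For each dyad, subtract from the $\lambda_{ij}$-coordinate of $c$ the largest value of $c^\top a_k$ among the four columns of that dyad. This changes the functional by a constant on $P_A$. Now $c^\top a_k\le0$ for all $k$, with equality at least once in each dyad. So $\F=\{k:c^\top a_k=0\}$ is facial, and a point $z\in D_n$ has $Az\in G$ exactly when $\supp(z)\subseteq\F$.

Let $p\in S_A$ with $Ap\in\ri(G)$. Then $\supp(p)\subseteq\F$. Since $G$ is the image of $\{z\in D_n:\supp(z)\subseteq\F\}$, we also have $Ap=Az$ for some $z\ge0$ with support exactly $\F$. Suppose that $J=\F\setminus\supp(p)$ is nonempty. The rational subspace $\{u\in\ker A:\supp(u)\subseteq\F\}$ contains $z-p$, which is positive on $J$. By rational approximation and scaling, it contains an integer vector $u$ that is positive on $J$. Its positive and negative parts satisfy $p^{u^+}=0$ and $p^{u^-}>0$. So a binomial of $I_A$ does not vanish at $p$, a contradiction.
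\end{proof}

The adjustment of $c$ is an instance of the Cayley trick, which is applied to network models in \cite{RPF13}. The link between facial sets and supports of points on toric varieties is taken from Geiger, Meek and Sturmfels \cite{GMS}.

\section{Discussion}

The saving in Section \ref{sec:markov} has two sources. First, subtracting the exponent of $\rho_i$ from those of $\alpha_i$ and $\beta_i$ splits each individual binomial into an arc part and a bidirected part. This makes the decompositions and Gr\"obner bases of \cite[Theorems 3.11, 3.12, 3.15 and 3.18]{PRF} unnecessary. Second, the bidirected part is never resolved into closed walks. The only obstacle to creating a desired edge by a switch is that the other new edge might be a loop, and a node of largest degree removes that obstacle.

Constant reciprocation lies outside the theorem of \cite{PRF}, and Lemma \ref{lm:degrees} shows what changes there. Only the sum $\sum_i\mut_i$ is recorded, so a move may exchange arcs for bidirected edges at a node, and its two parts need not be balanced separately.

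\end{document}
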